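\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{lem}{Lemma}[section]
\newtheorem{Rmq}{Remark}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\begin{center}
{\Large\textbf{A short proof of asymptotic normality\\[4pt] for the recentred kernel $k$-sample statistic}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We consider the kernel statistic proposed by Balogoun, Nkiet and Ogouyandjou for comparing $k$ distributions. Their main theorem gives it a standard normal null limit. This is false as printed: the statistic is nonnegative, and we show that it tends to $+\infty$. The theorem becomes true once the statistic is recentred and divided by $\sqrt{k-1}$. We give a short proof of the corrected theorem, for every $k$ and under the original hypotheses. A separate argument shows that the hypothesis on eigenvalue decay can be removed.

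\section{Introduction}

\noindent The $k$-sample problem asks whether $k$ independent samples come from one distribution. On the real line it is classically treated with empirical distribution functions (\cite{kiefer}, \cite{scholz}). On more general spaces one can embed the data in a reproducing kernel Hilbert space. For two samples this leads to the maximum mean discrepancy \cite{gretton} and to the regularized Fisher discriminant ratio of Harchaoui, Bach and Moulines \cite{hbm1}. They proved that this ratio, recentred and rescaled, is asymptotically normal when the regularization vanishes slowly enough \cite[Theorem 3]{hbm2}. Balogoun, Nkiet and Ogouyandjou \cite{bno} extended the ratio to $k$ samples and asserted, in their Theorem 3.1, a normal limit without recentring. Later work (\cite{ozier}, \cite{lacroix}) studies a different statistic, in which spectral truncation replaces the ridge term; at a fixed truncation level its limit is chi-square.

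The assertion of \cite{bno} cannot be proved as it stands, since nonnegative variables cannot converge in distribution to $\mathcal{N}(0,1)$. In this paper we correct the normalization and prove the resulting theorem with no additional hypothesis. The argument of \cite{bno}, modelled on \cite{hbm2}, expands the statistic in an eigenbasis, imports trace-norm and perturbation bounds for the empirical covariance, and controls a conditional variance through a second family of martingales. We need none of this. After one linear change of variables, the leading term is a quadratic form whose matrix is a projector, and the conditions of the martingale central limit theorem follow from two elementary moment bounds. The effect of estimating the covariance is controlled by the variance of a sample mean and H\"older's inequality.

The tools are not new. The martingale decomposition is the one used in \cite{hbm2} and \cite{bno}, and checking its conditions without coordinates follows \cite{hall84} and \cite{chen}. The change of variables is customary in the study of regularized kernel methods (\cite{capo}, \cite{hagrass}).

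Section 2 fixes the notation. Section 3 defines the statistics and states the results, and Section 4 contains the proofs.

\section{Preliminary notions}

\noindent Let $\mathcal{X}$ be a metric space with its Borel $\sigma$-field, and let $\mathcal{H}$ be a reproducing kernel Hilbert space of real functions on $\mathcal{X}$, with kernel $K$. As is implicit in \cite{bno}, $\mathcal{H}$ is separable and $x\mapsto K(x,\cdot)$ is measurable. We keep the numbering of the assumptions of that paper. The first two are:

\medskip
\noindent$(\mathscr{A}_1)$: $\|K\|_\infty=\sup_{x,y}K(x,y)<+\infty$;

\medskip
\noindent$(\mathscr{A}_2)$: $\mathcal{H}$ is dense in $L^2(\mathbb{P})$, for the probability measure $\mathbb{P}$ under consideration.

\medskip
\noindent Write $x\otimes y$ for the operator $h\mapsto\langle x,h\rangle y$. Under $(\mathscr{A}_1)$, a random element $X$ of $\mathcal{X}$ has a mean element and a nonnegative trace-class covariance operator,
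\[
m=\E K(X,\cdot),\qquad V=\E\big[(K(X,\cdot)-m)\otimes(K(X,\cdot)-m)\big].
\]
For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm and $\I$ is the identity. If $A\geq0$ is trace class with eigenvalues $\lambda_p(A)$, and $\gamma>0$, we put
\begin{align*}
d(A,\gamma)&=\tr\big((A+\gamma\I)^{-1}A\big)=\sum_p\frac{\lambda_p(A)}{\lambda_p(A)+\gamma},\\
\ell(A,\gamma)&=\big\|(A+\gamma\I)^{-1}A\big\|_{HS}=\Big\{\sum_p\frac{\lambda_p^2(A)}{(\lambda_p(A)+\gamma)^2}\Big\}^{1/2}.
\end{align*}
Note that $\ell(A,\gamma)^2\leq d(A,\gamma)$.

We use the martingale central limit theorem in its Lyapunov form, a special case of \cite[Corollary 3.1]{hh}. For each $n$, let $(\zeta_{n,i})_{1\leq i\leq n}$ be martingale differences for a filtration $(\mathcal{F}_i)$. If, for a constant $\sigma^2>0$,
\begin{equation}\label{mclt}
\sum_i\E(\zeta_{n,i}^2\mid\mathcal{F}_{i-1})\xrightarrow{P}\sigma^2
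\qquad\text{and}\qquad
\sum_i\E\zeta_{n,i}^4\to0,
\end{equation}
then $\sum_i\zeta_{n,i}\xrightarrow{\mathscr{D}}\mathcal{N}(0,\sigma^2)$.

\section{The $k$-sample problem}

\noindent Fix $k\geq2$, and let $\mathbb{P}_1,\dots,\mathbb{P}_k$ be distributions on $\mathcal{X}$ with covariance operators $V_1,\dots,V_k$. The null hypothesis is $\mathscr{H}_0:\mathbb{P}_1=\dots=\mathbb{P}_k$.

\subsection{Test statistic}

\noindent The observations $X_1,\dots,X_n$ are independent. Their indices are divided into groups $I_1,\dots,I_k$ of sizes $n_1,\dots,n_k$, and $X_i$ has law $\mathbb{P}_j$ for $i\in I_j$. Put
\[
\widehat m_j=\frac1{n_j}\sum_{i\in I_j}K(X_i,\cdot),\qquad
\widehat\delta_j=\widehat m_j-\sum_{l=1}^k\frac{n_l}{n}\widehat m_l,
\]
\[
\widehat W_n=\frac1n\sum_{j=1}^k\sum_{i\in I_j}(K(X_i,\cdot)-\widehat m_j)\otimes(K(X_i,\cdot)-\widehat m_j).
\]
Given numbers $\gamma_n>0$, let $\widehat V_n=\widehat W_n+\gamma_n\I$ and
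\[
Q_n=\sum_{j=1}^kn_j\|\widehat V_n^{-1/2}\widehat\delta_j\|^2,\qquad
\widehat d_n=d(\widehat W_n,\gamma_n),\qquad
\widehat\ell_n=\ell(\widehat W_n,\gamma_n).
\]
The statistic of \cite{bno} and its corrected version are, respectively,
\[
n\widehat T_n=\frac{Q_n}{\sqrt2\,\widehat\ell_n}
\qquad\text{and}\qquad
\widehat Z_n=\frac{Q_n-(k-1)\widehat d_n}{\sqrt{2(k-1)}\;\widehat\ell_n}.
\]
Both are set to $0$ when $\widehat\ell_n=0$, an event whose probability will be seen to tend to $0$. For $k=2$, $\widehat Z_n$ is the statistic of Harchaoui, Bach and Moulines.

\subsection{Asymptotic distribution under $\mathscr{H}_0$}

\noindent The remaining assumptions of \cite{bno} require that, for each $j$:

\medskip
\noindent$(\mathscr{A}_3)$: $n_j/n\to\rho_j\in\,]0,1[$;

\medskip
\noindent$(\mathscr{A}_4)$: $\sum_p\lambda_p^{1/2}(V_j)<+\infty$;

\medskip
\noindent$(\mathscr{A}_5)$: $V_j$ has infinitely many positive eigenvalues.

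\begin{thm}\label{main}
Suppose that $\mathscr{H}_0$ and $(\mathscr{A}_1)$--$(\mathscr{A}_5)$ hold, and that $\gamma_n+\gamma_n^{-1}n^{-1/2}\to0$. Then
\[
\widehat Z_n\xrightarrow{\mathscr{D}}\mathcal{N}(0,1),
\qquad\text{whereas}\qquad
n\widehat T_n\xrightarrow{P}+\infty.
\]
\end{thm}

\noindent Thus the test that rejects when $\widehat Z_n$ exceeds the normal quantile of order $1-\alpha$ has asymptotic level $\alpha$. The same rule applied to $n\widehat T_n$ rejects a true null hypothesis with probability tending to $1$.

\begin{Rmq}\rm
The hypotheses can be met, so Theorem 3.1 of \cite{bno} is false and not merely vacuous. Take $\mathcal{X}=\{1,2,\dots\}$, $K(x,y)=\mathbf{1}_{\{x=y\}}$, $\mathbb{P}_j(\{x\})=2^{-x}$, $n_j/n\to1/k$ and $\gamma_n=n^{-1/4}$. Then $\mathcal{H}$ is the space of square-summable sequences, which is dense in $L^2(\mathbb{P}_j)$. Moreover $V_j=\mathrm{diag}(2^{-x})-m\otimes m$ has infinite rank and $\lambda_p(V_j)\leq2^{-p}$.
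\end{Rmq}

\begin{Rmq}\rm
The correction is forced. We prove that $\widehat Z_n$ keeps its limit when $\widehat W_n$ is replaced by $V_1$ in $\widehat d_n$ and $\widehat\ell_n$. By convergence of types, every deterministic centring and positive scaling of $Q_n$ with a standard normal limit is asymptotically equivalent to this one. In \cite{bno}, the centring is lost in Step 1 of Section 5.2, where a variable is declared negligible because its variance vanishes, although its mean diverges. The variance computation there also uses $\sum_j(n_j/n)^2=O(n^{-1})$, whereas this sum is at least $1/k$.
\end{Rmq}

\begin{Rmq}\rm
For $k=2$, Theorem 3 of \cite{hbm2} assumes that $\gamma_n^{-1}n^{-1/2}$ tends to $0$ even after multiplication by $d(V_1,\gamma_n)/\ell(V_1,\gamma_n)$. This ratio diverges, so the condition of Theorem \ref{main} is weaker.
\end{Rmq}

\noindent The following complement is not needed for the theorem.

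\begin{prop}\label{extra}
Theorem \ref{main} remains true without $(\mathscr{A}_2)$ and $(\mathscr{A}_4)$.
\end{prop}

\subsection{Computation of the test statistic}

\noindent A matrix formula for $Q_n/n$ is given in \cite[Section 3.3]{bno}, and the correction uses the same matrices. Let $\Lambda_n=(K(X_i,X_t))_{i,t}$, and let $N_n$ be the projector of $\mathbb{R}^n$ that subtracts group means. The matrix $M_n=n^{-1}N_n\Lambda_nN_n$ is the Gram matrix of the vectors $n^{-1/2}(K(X_i,\cdot)-\widehat m_j)$, $i\in I_j$, $1\leq j\leq k$. It therefore has the same nonzero eigenvalues as $\widehat W_n$, so that $\widehat d_n=d(M_n,\gamma_n)$ and $\widehat\ell_n=\ell(M_n,\gamma_n)$.

\section{Proofs}

\subsection{Preliminary results}

\noindent Under $\mathscr{H}_0$ we may take $X_1,X_2,\dots$ to be a single i.i.d.\ sequence, with mean element $m$ and covariance operator $W$. Let $\mathcal{F}_i=\sigma(X_1,\dots,X_i)$. We omit the index $n$ from auxiliary quantities, and $\lesssim$ denotes an inequality valid for large $n$ up to a constant independent of $n$ and of the indices. Put
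\[
R=(W+\gamma_n\I)^{-1/2},\qquad Y_i=R\,(K(X_i,\cdot)-m),\qquad b=4\|K\|_\infty/\gamma_n.
\]
The $Y_i$ are i.i.d.\ and centred. Their covariance operator $C=RWR=\I-\gamma_nR^2$ has eigenvalues $c_p=\lambda_p(W)/(\lambda_p(W)+\gamma_n)$. With $d=\tr C$ and $\ell=\|C\|_{HS}$, we have
\[
\|Y_i\|^2\leq b=o(\sqrt n),\qquad \E\|Y_i\|^2=d\leq b,\qquad 0\leq C\leq\I,\qquad \ell\to+\infty.
\]
The last property holds because, by $(\mathscr{A}_5)$, infinitely many of the $c_p$ tend to $1$.

Define $\Pi_{it}=n_j^{-1}-n^{-1}$ if $i$ and $t$ lie in the same group $I_j$, and $\Pi_{it}=-n^{-1}$ otherwise. The matrix $\Pi$ is the orthogonal projector onto the vectors that are constant on each group and have sum zero. Its rank is $k-1$. Hence, using $(\mathscr{A}_3)$ for the inequality,
\begin{equation}\label{pi}
\sum_i\Pi_{ii}=\sum_{i,t}\Pi_{it}^2=k-1,\qquad|\Pi_{it}|\lesssim n^{-1}.
\end{equation}
If $\overline Y_j$ and $\overline Y$ denote the group means and the overall mean of the $Y_i$, then $R\widehat\delta_j=\overline Y_j-\overline Y$. Therefore
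\[
B:=\sum_jn_j\,(R\widehat\delta_j)\otimes(R\widehat\delta_j)=\sum_{i,t}\Pi_{it}\,Y_i\otimes Y_t.
\]
The variable $S=\tr B$ is what $Q_n$ would be if $W$ were known. It is nonnegative with mean $(k-1)d$, so $S=O_P(d)$. The first lemma gives its limiting law.

\begin{lem}\label{clt}
$\ell^{-1}\big(S-(k-1)d\big)\xrightarrow{\mathscr{D}}\mathcal{N}\big(0,2(k-1)\big)$.
\end{lem}

\noindent\textit{Proof.} Write
\[
S-(k-1)d=\sum_i\Pi_{ii}(\|Y_i\|^2-d)+2\sum_iD_i,\qquad D_i=\sum_{t<i}\Pi_{it}\langle Y_i,Y_t\rangle.
\]
The first sum is centred, with variance $\lesssim b^2/n\to0$. The $D_i$ are martingale differences, so it suffices to check (\ref{mclt}) for $\zeta_{n,i}=D_i/\ell$ and $\sigma^2=(k-1)/2$.

Given $Y_i$, the variable $D_i$ is a sum of fewer than $n$ independent centred terms. Each is $\lesssim b/n$ in absolute value, and their total variance is $\lesssim\langle Y_i,CY_i\rangle/n\leq b/n$. The fourth moment of such a sum is at most the sum of the fourth moments plus three times the squared variance. Hence
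\[
\sum_i\E D_i^4\lesssim\frac{b^4}{n^2}+\frac{b^2}{n}\to0.
\]

Next, $v_i:=\E(D_i^2\mid\mathcal{F}_{i-1})$ is given by
\[
v_i=\sum_{t<i}\Pi_{it}^2\langle Y_t,CY_t\rangle+2\sum_{s<t<i}\Pi_{is}\Pi_{it}\langle Y_s,CY_t\rangle.
\]
Since $\E\langle Y_t,CY_t\rangle=\tr C^2=\ell^2$, (\ref{pi}) yields
\[
\ell^{-2}\sum_i\E v_i=\sum_i\sum_{t<i}\Pi_{it}^2=\frac{k-1}{2}+O(n^{-1}).
\]
The terms of $v_i$ are pairwise uncorrelated, because the $Y_t$ are independent and centred. Also $0\leq\langle Y_t,CY_t\rangle\leq b$, and $\E\langle Y_s,CY_t\rangle^2=\tr C^4\leq\ell^2$ for $s\neq t$. Thus
\[
\Var(v_i)\lesssim\frac{b^2}{n^3}+\frac{\ell^2}{n^2}\lesssim\frac{\ell^2}{n^2}.
\]
By the triangle inequality in $L^2$, the standard deviation of $\ell^{-2}\sum_iv_i$ is $\lesssim\ell^{-1}\to0$. This proves (\ref{mclt}).\hfill$\Box$

\bigskip

\noindent The second lemma measures the error made in estimating $W$. Put $\Delta=R(\widehat W_n-W)R$. The operator $\I+\Delta=R\widehat V_nR$ is invertible, and
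\begin{equation}\label{inv}
\widehat V_n^{-1}=R(\I+F)R,\qquad\text{where }F=(\I+\Delta)^{-1}-\I.
\end{equation}

\begin{lem}\label{cov}
The variables $\tr\Delta$, $\|\Delta\|_{HS}$ and $\|F\|_{HS}$ are $O_P(\sqrt{bd/n})$, and hence $o_P(1)$.
\end{lem}

\noindent\textit{Proof.} We have $\Delta=\Delta_0-G$, where
\[
\Delta_0=\frac1n\sum_i(Y_i\otimes Y_i-C),\qquad G=\sum_j\frac{n_j}{n}\,\overline Y_j\otimes\overline Y_j.
\]
As $\Delta_0$ is a mean of centred i.i.d.\ terms, both $\E(\tr\Delta_0)^2$ and $\E\|\Delta_0\|_{HS}^2$ are at most $\E\|Y_1\|^4/n\leq bd/n$. As $G\geq0$, we have $\|G\|_{HS}\leq\tr G$, and $\E\tr G=kd/n\leq k\sqrt{bd/n}$. Markov's inequality gives the bounds for $\Delta$, and $bd/n\leq b^2/n\to0$. Finally $F=-(\I+\Delta)^{-1}\Delta$, so $\|F\|_{HS}\leq2\|\Delta\|_{HS}$ whenever $\|\Delta\|\leq1/2$.\hfill$\Box$

\subsection{Proof of Theorem \ref{main}}

\noindent\textit{Step 1: $\widehat\ell_n=\ell+o_P(1)$ and $\widehat d_n=d+o_P(\ell)$.} By (\ref{inv}),
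\[
\widehat V_n^{-1}\widehat W_n=\I-\gamma_n\widehat V_n^{-1}=C-\gamma_nRFR,
\qquad
\widehat d_n=\tr\big((\I+F)(C+\Delta)\big).
\]
Since $\gamma_n\|R\|^2\leq1$, Lemma \ref{cov} gives
\begin{align*}
|\widehat\ell_n-\ell|&\leq\|F\|_{HS}=o_P(1),\\
|\widehat d_n-d|&\leq|\tr\Delta|+\|F\|_{HS}\,(\ell+\|\Delta\|_{HS})=o_P(\ell).
\end{align*}

\medskip

\noindent\textit{Step 2: $Q_n=S+o_P(\ell)$.} H\"older's inequality applied to $c_p=c_p^{1/3}c_p^{2/3}$, followed by $(\mathscr{A}_4)$, gives
\[
d^3\leq\Big(\sum_pc_p^{1/2}\Big)^2\sum_pc_p^2\leq\gamma_n^{-1}\Big(\sum_p\lambda_p^{1/2}(W)\Big)^2\ell^2\lesssim b\,\ell^2.
\]
By (\ref{inv}), $Q_n-S=\tr(FB)$. Since $B\geq0$ and $S=O_P(d)$, Lemma \ref{cov} yields
\[
|Q_n-S|\leq\|F\|\,S=O_P\big(\sqrt{bd^3/n}\big)=O_P\big(\ell\,b/\sqrt n\big)=o_P(\ell).
\]

\medskip

\noindent\textit{Step 3: conclusion.} Steps 1 and 2, Lemma \ref{clt} and Slutsky's lemma show that $\widehat Z_n\xrightarrow{\mathscr{D}}\mathcal{N}(0,1)$. Moreover $\widehat\ell_n\xrightarrow{P}+\infty$ and $\widehat d_n\geq\widehat\ell_n^{\,2}$, so that
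\[
n\widehat T_n\geq\sqrt{k-1}\,\widehat Z_n+\frac{k-1}{\sqrt2}\,\widehat\ell_n\xrightarrow{P}+\infty.
\]
The theorem is proved.\hfill$\Box$

\subsection{Proof of Proposition \ref{extra}}

\noindent Assumption $(\mathscr{A}_2)$ was never used, and $(\mathscr{A}_4)$ served only in Step 2, to show that $\tr(FB)=o_P(\ell)$. We obtain this bound again by adapting the classical computation of the permutation mean of a between-groups sum of squares.

Let $A=(\Delta_0^2)^{1/2}$ and $L=A+(\tr G)\I$. Then $-L\leq\Delta\leq L$, and $\|L\|=o_P(1)$ by the proof of Lemma \ref{cov}. Inversion reverses the order of positive invertible operators, so on the event $\|L\|\leq1/2$,
\[
-2L\leq(\I+L)^{-1}-\I\leq F\leq(\I-L)^{-1}-\I\leq2L.
\]
On this event $|\tr(FB)|\leq2\tr(AB)+2S\tr G$, and $S\tr G=O_P(d^2/n)=o_P(1)$.

The operator $A$ is a symmetric function of $Y_1,\dots,Y_n$. Hence $\E\langle Y_i,AY_t\rangle$ takes one value $u$ for $i=t$ and one value $w$ for $i\neq t$. Since $A\geq0$, the Cauchy--Schwarz inequality gives $|w|\leq u$. The entries of $\Pi$ sum to $0$ and its trace is $k-1$, so
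\[
\E\tr(AB)=(k-1)(u-w)\leq2(k-1)u.
\]
Averaging over $i$ in the definition of $u$, we get
\[
u=\E\tr\big(A(C+\Delta_0)\big)\leq\ell\,\E\|\Delta_0\|_{HS}+\E\|\Delta_0\|_{HS}^2=o(\ell).
\]
As $\tr(AB)\geq0$, Markov's inequality gives $\tr(AB)=o_P(\ell)$.\hfill$\Box$

\end{document}
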